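# Characterizing the Repeated Token Phenomenon in Transformers with Unbounded Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer that reads a prefix followed by many copies of one token eventually represents the last copy as if it were the whole input. The known proofs of this collapse assume bounded attention logits, which excludes length-scaled softmax and distance penalties such as ALiBi. We remove the assumption and give a necessary and sufficient condition on the mask, bias and scaling for every model to collapse. We then solve the critical case, in which the scores at position $t$ are multiplied by $\gamma\log t$. For almost all weights, at any depth, collapse occurs exactly when $\gamma\Delta<1$, where $\Delta$ is an explicit attention margin. With two or more layers, the exact decay exponent is then $1-\gamma\Delta$. Finally, we determine the worst-case cost of erasing a prefix of length $k$. It is a power of $k$ whose exponent can grow exponentially with depth.

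## 1 Introduction

Large Language Models (LLMs) are run on ever longer contexts, and some of their failures appear only at length. For example, a long run of one word can make a model drop its instructions and emit training data (Nasr et al., 2023). Yona et al. (2025) traced this to the circuit that creates attention sinks. Their main theorem says that, for a fixed prefix $u$ and a token $x$, the last representation of $ux^n$ tends to the representation of the one-token input $x$. We call this *collapse*.

In this paper, we determine when collapse survives without bounded logits. The theorem of Yona et al. and its later strengthenings (Pasten et al., 2025; Hu et al., 2026; Xiang, 2026) rest on each of $t$ positions receiving attention $O(1/t)$. Several long-context architectures are designed to violate this estimate.

We first identify the masks, biases and scalings under which every model collapses. Without a bias, the scaling must be $o(\log t)$.

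Next, we study the boundary, where the outcome depends on the weights. Each head has a margin, which measures how far the best key in the sequence can outscore the key of the repeated token. For a fixed prefix, the largest margin in the network decides whether collapse occurs and how fast.

Finally, we let the prefix grow. The margins of different layers then compound, because positions affected in one layer act as a longer prefix for the next.

We contribute the following:

1. **Exact Criterion:** We replace boundedness by a necessary and sufficient condition that covers arbitrary masks, biases and length scalings (Section 4.1).
2. **Sharp Threshold and Exponent:** At critical scaling, we find the collapse threshold and decay exponent for almost all weights of a multi-layer, multi-head Transformer (Section 4.3).
3. **Cost of Erasing a Long Prefix:** We bound the error jointly in the prefix length and the number of repetitions, with optimal exponents (Section 5.1).

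## 2 Related Work

We review convergence results for bounded logits, followed by work on length scaling and on attention sinks.

### 2.1 Repeated Tokens with Bounded Logits

Hahn (2020) and Veličković et al. (2024) showed that bounded logits spread attention over the context. Barbero et al. (2024) studied the merging of representations of similar long inputs, and Yona et al. (2025) identified the limit under repetition. The continuity theorem of Pasten et al. (2025) allows a prefix of length $k=o(n)$. Hu et al. (2026) proved convergence for repeated phrases, and Blumer et al. (2026) analyzed long sampled texts. Both average over rotary phases.

Closest to our work, Xiang (2026) bounds the influence of a prefix on an $L$-layer model by $O(k(\log n)^{L-1}/n)$, and attains this rate in a linear model. That paper notes that logarithmic scaling falls outside its argument, and predicts that it preserves the prefix for longer. We prove when it does, and by how much.

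Xiang's constant contains one factor $e^{2B}$ per layer, where $B$ bounds the logits. Tracking it handles $B=o(\log n)$, but $B=B_0\log n$ gives only $n^{2B_0L-1+o(1)}$. Our exponent has no such loss in depth, and it comes with a matching lower bound.

### 2.2 Length-Scaled Attention

Chiang and Cholak (2022) multiplied scores by $\log t$ to keep attention on a single position. Nakanishi (2025) developed this as Scalable-Softmax. The competition between one key of weight $t^{\gamma\Delta}$ and $t$ keys of weight one comes from these works. Chen et al. (2025) proved that logarithmic scaling is critical in a simplified attention model, and Bruno et al. (2026) studied scaling limits for random contexts. We treat a full causal network, where the keys of each layer are perturbed by all the layers below it.

### 2.3 Attention Sinks and Generic Weights

Xiao et al. (2024) described attention sinks. Gu et al. (2024) observed that a constant input has identical states at all positions under relative encodings, which is why the singleton is the natural limit. Nikolaou et al. (2025) used analyticity to show that almost every Transformer separates distinct finite inputs. Our lower bounds concern separation as the length tends to infinity, and need only Lipschitz nonlinearities.

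## 3 Preliminaries

This section fixes the model and the positional mechanisms that we allow.

### 3.1 Transformers

The vocabulary is finite and has at least two tokens. The state $h_t^0\in\mathbb R^d$ is the embedding of the token at position $t$. Each layer $\ell=1,\dots,L$ has one or more heads, indexed by $p$. With $y_t=\mathrm{Norm}_\ell(h_t^{\ell-1})$, it computes

$$
s^p_{tj}=\langle R_p^{\,t-j}Q_py_t,\;K_py_j\rangle,\qquad
\alpha^p_{tj}=\frac{P^p_{tj}\exp(\beta^p_ts^p_{tj})}{\sum_{i\le t}P^p_{ti}\exp(\beta^p_ts^p_{ti})},\tag{1}
$$

$$
z_t=h_t^{\ell-1}+\sum_pO_pV_p\sum_{j\le t}\alpha^p_{tj}y_j,\qquad
h_t^\ell=z_t+W_\ell\,\sigma_\ell(z_t).\tag{2}
$$

The maps $\mathrm{Norm}_\ell$ and $\sigma_\ell$ are locally Lipschitz. This covers RMSNorm and LayerNorm with a positive stabilizer, and ReLU, GELU and SwiGLU networks.

The *weights* are the matrices $Q_p,K_p,V_p,O_p,W_\ell$. "Almost all" refers to Lebesgue measure on these, with everything else held fixed.

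Let $T(s)$ be the final state at the last position of a sequence $s$. For a prefix $u$ of length $k\ge1$ and $t=k+n$, put

$$
\mathcal E_t=\|T(ux^n)-T(x)\|.
$$

Collapse means $\mathcal E_t\to0$.

### 3.2 Positional Weights and Length Scaling

The numbers $\beta_t\ge0$ form the *scaling*. Ordinary attention has $\beta_t=1$, and Scalable-Softmax has $\beta_t=\gamma\log t$.

Each row $(P_{tj})_{j\le t}$ is a probability vector that encodes the mask and any additive bias. A head has a *concave penalty* if $P_{tj}\propto e^{-b(t-j)}$, where $b$ is concave and nondecreasing with $b(0)=0$. Examples are $b=0$, the logarithmic penalty $b(i)=c\log(1+i)$ (Chi et al., 2022), and ALiBi, $b(i)=ci$ (Press et al., 2022). For such a head we define the *dilution*

$$
\Lambda_t=-\log P_{t1}\ \ge\ \log t .
$$

### 3.3 Rotary Position Embeddings (RoPE)

Each $R_p$ is an orthogonal matrix. RoPE (Su et al., 2021) uses a block rotation, and $R_p=I$ means no rotation.

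Our statements about almost all weights assume that no power of any $R_p$ equals $-I$. This holds for the identity. It also holds for standard RoPE, which rotates one plane by one radian.

## 4 Analysis of Repeated Token Collapse

We state the results informally here. Appendix A contains the formal statements and proofs.

### 4.1 When Every Model Collapses

**Collapse requires dilution to outpace scaling.** Once a layer has collapsed, all late positions carry almost the same value, so it hardly matters how the next layer divides attention among them. Only attention that stays on a fixed position can prevent collapse.

**Theorem 4.1 (Informal; see Theorem A.1).** *All Transformers with given positional weights and scalings collapse if and only if, in every head,*

$$
e^{C\beta_t}P_{tj}\longrightarrow0\quad\text{as }t\to\infty,\qquad\text{for every fixed }j\text{ and every }C>0.\tag{3}
$$

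Uniform $P$ with $\beta_t=1$ recovers the theorem of Yona et al. For constant scaling, (3) is the column condition of the classical Silverman–Toeplitz theorem. For a concave penalty, it is equivalent to $\beta_t=o(\Lambda_t)$.

### 4.2 The Margin of a Head

**Keys should be compared at their best rotary phases.** Fix a head $p$. Let $y_1,y_2,\dots$ be its inputs on the infinite sequence $uxxx\cdots$, and let $y_*$ be its input on the singleton $x$. Define

$$
m_p(y)=\sup_{i\in\mathbb Z}\langle R_p^{\,i}Q_py_*,K_py\rangle,\qquad
\Delta_p=\max\Big\{0,\ \sup_{j\ge1}m_p(y_j)-m_p(y_*)\Big\}.\tag{4}
$$

The repeated tokens occupy so many phases that a positive fraction of them score close to $m_p(y_*)$. An early key $j$ scores close to $m_p(y_j)$ at a positive fraction of times. The *margin* $\Delta_p$ compares these two levels.

The supremum includes the repeated positions, since their keys depend on the prefix after the first layer. We write $\Delta=\max_p\Delta_p$, taken over all heads of all layers.

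### 4.3 Linking Margins to the Rate of Collapse

**The largest margin decides the outcome.**

**Theorem 4.2 (Informal; see Theorems A.7 and A.9).** *Consider a Transformer with $L\ge2$ layers, RoPE or no rotation, RMSNorm, distinct nonzero embeddings, no bias, and $\beta_t=\gamma\log t$ with $\gamma>0$. For almost all weights, the following holds for every token $x$ and every prefix containing another token. Collapse occurs if and only if $\gamma\Delta<1$, and*

$$
\limsup_{t\to\infty}\frac{\log\mathcal E_t}{\log t}=\min\{0,\ \gamma\Delta-1\}.
$$

Margins do not add across layers because late keys are close to the repeated key and gain only a factor $t^{o(1)}$ over it. Late positions therefore pass on an existing error without changing its exponent. For the lower bound, we find phases at which one early value dominates a head, and show that generic later weights cannot cancel it.

### 4.4 Findings

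Table 1 applies the results to common mechanisms, with all heads using the same one. The formal theorems also allow penalties and scalings to differ between heads.

| Positional weights | Every model collapses | Critical scaling | Threshold | Error bound below threshold |
|---|---|---|---|---|
| No bias | iff $\beta_t=o(\log t)$ | $\gamma\log t$ | $\gamma\Delta=1$ | $t^{\gamma\Delta-1+o(1)}$ |
| Penalty $c\log(1+i)$ | iff $\beta_t=o(\log t)$ | $\gamma\log t$ | $\gamma\Delta=\max(1,c)$ | $t^{\gamma\Delta-\max(1,c)+o(1)}$ |
| ALiBi, slope $c>0$ | iff $\beta_t=o(t)$ | $\gamma t$ | $\gamma\Delta=c$ | $e^{(\gamma\Delta-c+o(1))t}$ |
| Sliding window | for every scaling | – | – | – |
| Window plus first token | for no scaling | – | – | – |

*Table 1: Summary of collapse regimes. The error bounds hold for all weights. When $\gamma\Delta>0$, their exponents are attained for almost all weights.*

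## 5 Attack and Mitigation

An attacker who appends repeated tokens to a system prompt pays for each token. We ask how many are needed to force collapse.

### 5.1 Cost of erasing a long prefix

With bounded logits, $O(k)$ repetitions give any fixed accuracy (Pasten et al., 2025). Under logarithmic scaling, a head with $\gamma\Delta_p=g$ can keep attending to $k$ positions until $t\approx k^{1/(1-g)}$. The next layer can treat all positions up to that time as its prefix.

**Theorem 5.1 (Informal; see Theorem A.10).** *Suppose that there is no bias, that $\beta_t=\gamma\log t$, and that $\gamma\Delta_p\le g_\ell<1$ in layer $\ell$. Put $A_\ell=\prod_{i\le\ell}(1-g_i)^{-1}$ and $A_0=1$. Then, uniformly in the prefix,*

$$
\mathcal E_t\le t^{o(1)}\max_{1\le\ell\le L}k^{A_{\ell-1}}\,t^{g_\ell-1}.
$$

*The exponents are optimal. In the worst case, $k^{A_L+o(1)}$ tokens are necessary and sufficient for a fixed small error.*

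For example, if every $g_\ell=1/2$, the worst-case cost is $k^{2^L+o(1)}$.

### 5.2 Preventing collapse

No concave penalty prevents collapse at constant scaling, by Theorem 4.1. One length-scaled head can.

Suppose that no head has a bias and that one first-layer head has no rotation and uses $\beta_t=\gamma\log t$. The other heads may keep $\beta_t=1$. Suppose that, in this head, every ordinary token scores the beginning-of-sequence token more than $1/\gamma$ above itself. This is an open condition on two matrices. By Theorem A.7, for almost all weights satisfying it, no run of an ordinary token collapses after a prefix containing the beginning-of-sequence token.

## 6 Limitations

Our results have four main limits. First, they are asymptotic statements in exact arithmetic, and we have not measured margins in trained models. Second, the lower bounds of Theorem 4.2 hold along subsequences, since the error can oscillate under RoPE. Third, with a nonzero penalty, we prove that the exponent is exact only when some margin makes the decay slower than the slowest dilution. Finally, absence of collapse does not imply that a model follows its prompt or protects its training data.

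## 7 Discussion and Future Work

Repeated token collapse is governed by a competition between dilution and the largest attention margin. Bounded logits are a regime in which dilution always wins. At critical scaling either side can win, and depth has two different effects. For a fixed prefix, the margins combine through a maximum. For a growing prefix, they combine through a product.

It remains to describe the limit points above the threshold, and to find the prefix-length exponent of a typical model, as opposed to the worst one.

## References

- F. Barbero et al. Transformers need glasses! Information over-squashing in language tasks. arXiv:2406.04267, 2024.
- K. Blumer, D.-C. Juan, J. Kleinberg, R. Kumar, C. Rashtchian, A. Tomkins. Asymptotic behavior of Transformers. arXiv:2610.19358, 2026.
- G. Bruno, S. Chen, Z. Lin, Y. Polyanskiy, P. Rigollet. Scaling limits of long-context Transformers. arXiv:2605.08505, 2026.
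- S. Chen, Z. Lin, Y. Polyanskiy, P. Rigollet. Critical attention scaling in long-context Transformers. arXiv preprint, 2025.
- T.-C. Chi, T.-H. Fan, P. Ramadge, A. Rudnicky. KERPLE: Kernelized relative positional embedding for length extrapolation. NeurIPS, 2022.
- D. Chiang, P. Cholak. Overcoming a theoretical limitation of self-attention. ACL, 2022.
- X. Gu et al. When attention sink emerges in language models: An empirical view. arXiv:2410.10781, 2024.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. TACL, 2020.
- Z. Hu, W. Luo, Y. Fu, Y. Gan, H. Zhang, Z. Huang. Not all answers are contextually persuadable. arXiv:2610.04791, 2026.
- K. Nakanishi. Scalable-Softmax is superior for attention. arXiv:2501.19399, 2025.
- M. Nasr et al. Scalable extraction of training data from (production) language models. arXiv:2311.17035, 2023.
- G. Nikolaou et al. Language models are injective and hence invertible. arXiv:2510.15511, 2025.
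- H. Pasten, F. Urrutia, H. Jimenez, C. Calderon, C. Rojas, A. Kozachinskiy. Continuity and isolation lead to doubts or dilemmas in large language models. arXiv:2505.10606, 2025.
- O. Press, N. Smith, M. Lewis. Train short, test long. ICLR, 2022.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- J. Su et al. RoFormer: Enhanced Transformer with rotary position embedding. arXiv:2104.09864, 2021.
- P. Veličković, C. Perivolaropoulos, F. Barbero, R. Pascanu. Softmax is not enough. arXiv:2410.01104, 2024.
- S. Xiang. A conditional no-hair theorem for Transformers: How language models forget their prompt. arXiv:2610.24133, 2026.
- G. Xiao et al. Efficient streaming language models with attention sinks. ICLR, 2024.
- I. Yona, I. Shumailov, J. Hayes, F. Barbero, Y. Gandelsman. Interpreting the repeated token phenomenon in large language models. arXiv:2503.08908, 2025.

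## A Proofs

We first set up notation. States are computed on $uxxx\cdots$, and a star marks a state of the singleton $x$. In layer $\ell$, put

$$
\delta_t^\ell=h_t^\ell-h_*^\ell,\qquad \eta_j=y_j-y_*,\qquad r_t^p=\sum_{j\le t}\alpha^p_{tj}\eta_j .
$$

Thus $\mathcal E_t=\|\delta_t^L\|$, and $\delta_t^0=0$ for $t>k$. Subtracting the singleton's update from (2) gives

$$
z_t-z_*=\delta_t^{\ell-1}+\sum_pO_pV_pr_t^p,\qquad
\delta_t^\ell=z_t-z_*+W_\ell\big(\sigma_\ell(z_t)-\sigma_\ell(z_*)\big).\tag{5}
$$

Attention forms convex combinations. By induction on layers, all states and unscaled scores are therefore bounded, uniformly over inputs and positions. Hence

$$
\|\eta_t\|\le C\|\delta_t^{\ell-1}\|,\qquad
\|\delta_t^\ell\|\le C\Big(\|\delta_t^{\ell-1}\|+\sum_p\|r_t^p\|\Big),\tag{6}
$$

with $C$ independent of the prefix. When treating one head we often drop the index $p$, and we write $q_*=Qy_*$ and $m_*=m(y_*)$.

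Our inductions track all positions. The induction of Yona et al. bounds a layer's last error by a constant times the previous layer's last error, which fails in general. With uniform attention, identity values, no normalization or MLP, and scalar input $(1,0,0,\dots)$, the first two errors at $t\ge2$ are $1/t$ and $(2+\sum_{j\le t}1/j)/t$. Their conclusion is correct and follows from the next theorem.

### A.1 The criterion

**Theorem A.1.** *Fix the heads and their data $R_p,P^p,\beta^p$. Every Transformer with these data collapses for every $u$ and $x$ if and only if every head satisfies (3).*

*Proof.* Assume (3), and suppose that $\delta_t^{\ell-1}\to0$. If $B$ bounds the unscaled scores, then $\alpha_{tj}\le e^{2B\beta_t}P_{tj}\to0$ for each fixed $j$. So, for every $J$,

$$
\limsup_t\|r_t\|\le\sup_{j>J}\|\eta_j\|.
$$

Letting $J\to\infty$ and using (6) gives $\delta_t^\ell\to0$. This direction uses only boundedness of the unscaled scores, so it covers any bounded encoding of queries and keys.

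Conversely, suppose that some head has $e^{C\beta_t}P_{tj}\ge c>0$ for infinitely many $t$. Fix a unit vector $q$, and pass to a subsequence on which $R^{t-j}q\to q'$. Give two tokens $x,x'$ orthonormal embeddings $e,e'$. Use identity normalizations, and set all MLP outputs and all other heads' values to zero. In the chosen head, take

$$
Qe=q,\qquad Ke=0,\qquad Ke'=2Cq',\qquad OV=e'e'^{\top}.
$$

Let $u=x^{j-1}x'$. Along the subsequence, position $j$ eventually scores at least $C$, and all others score zero. Thus $\mathcal E_t=\alpha_{tj}\ge c/(1+c)$. ∎

### A.2 Estimates for one head

From now on, every head has a concave penalty. We use the following standard fact.

**Recurrence.** For an orthogonal $R$ and $\epsilon>0$, there is $M$ such that, for every integer $i_0$, every block of $M$ consecutive integers contains an $i$ with $\|R^i-R^{i_0}\|\le\epsilon$.

Indeed, the set of powers of $R$ is totally bounded, so some finite block of powers is an $\epsilon$-net for it. Multiplication by a power of $R$ is a bijective isometry of this set, so every translate of the block is also a net.

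**Lemma A.2.** *A concave penalty has the following properties.*

*(a) $P_{t1}\le P_{tj}\le e^{(j-1)b(1)}P_{t1}$.*

*(b) Suppose that $D\subseteq\mathbb Z$ meets every block of $M$ consecutive integers, and that $t\ge4M$. Then the positions $j\in(t/2,t]$ with $t-j\in D$ have total $P_{tj}$-weight at least $e^{-Mb(1)}/(4M)$.*

*(c) $\sum_{j\le t}P_{tj}P_{j1}\le2e(2+\Lambda_t)^2P_{t1}$.*

*Proof.* The increments of $b$ lie in $[0,b(1)]$, which gives (a).

For (b), cut the lags in $[0,t/2)$ into consecutive blocks of length $M$. The complete blocks cover an initial interval of at least $t/4$ lags. They carry weight at least $1/4$, since the weights do not increase with the lag. Each block meets $D$, and weights within a block differ by a factor of at most $e^{Mb(1)}$.

For (c), the case $t=1$ is immediate. Otherwise put $N=t-1$ and $w_i=e^{-b(i)}$. Then

$$
\frac1{P_{t1}}\sum_{j\le t}P_{tj}P_{j1}=\sum_{i=0}^N\frac{w_iw_{N-i}}{w_N(w_0+\dots+w_i)}.
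$$

A term with $i>N/2$ is at most the term with index $N-i$. The terms with $i\le N/2$ are nonincreasing, because $b(i)+b(N-i)$ is concave and symmetric about $N/2$.

Let $I=\lfloor N/(2+2\Lambda_t)\rfloor$. For $i\le I$, concavity and $b(N)\le\Lambda_t$ give

$$
b(N)-b(N-i)\le i\,b(N)/N\le1.
$$

So the term with index $i$ is at most $e/(i+1)$, and the first $I+1$ terms sum to at most $e(1+\Lambda_t)$. By monotonicity, extending the sum to all $i\le N/2$ multiplies it by at most $(N/2+1)/(I+1)\le2+\Lambda_t$. Doubling proves (c). ∎

**Lemma A.3.** *For every $\epsilon>0$ there are $\rho,C,t_0>0$, independent of the prefix, with the following property. Suppose that $t\ge t_0$ and that $\|\eta_i\|\le\rho$ for all $i\in(t/2,t]$. Then*

$$
\alpha_{tj}\le CP_{tj}e^{\beta_t(\Delta_p+\epsilon)}\qquad\text{for all }j\le t.
$$

*If also $\|\eta_j\|\le\rho$, then $s_{tj}\le m_*+\epsilon$ and $\alpha_{tj}\le CP_{tj}e^{\beta_t\epsilon}$.*

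*Proof.* Scores are Lipschitz in $(y_t,y_j)$ on the bounded set of inputs, uniformly in the positions. Choose $\rho$ so that moving either or both inputs by at most $\rho$ changes a score by at most $\epsilon/3$.

By recurrence, the lags $i$ with $\langle R^iq_*,Ky_*\rangle\ge m_*-\epsilon/3$ meet every block of some length $M$. By Lemma A.2(b), for $t\ge4M$ the denominator in (1) is at least $c\,e^{\beta_t(m_*-2\epsilon/3)}$.

Replacing $y_t$ by $y_*$ shows that $s_{tj}\le m_*+\Delta_p+\epsilon/3$. If $\|\eta_j\|\le\rho$, replacing both inputs shows that $s_{tj}\le m_*+\epsilon/3$. Dividing gives the claims. ∎

The next results use a common scale for all heads.

**Assumption (S).** There is a sequence $\tau_t\to\infty$ such that, for every head,

$$
\beta_t^p/\tau_t\to\gamma_p\in[0,\infty),\qquad \Lambda_t^p/\tau_t\to\lambda_p\in(0,\infty).
$$

We put

$$
\Gamma_p=\gamma_p\Delta_p-\lambda_p,\qquad \Gamma=\max_p\Gamma_p,\qquad \lambda=\min_p\lambda_p.
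$$

Note that $\Gamma\ge-\lambda\ge-\lambda_p$ for every $p$.

**Lemma A.4.** *Assume (S). Suppose that $\|\eta_j\|\le e^{(G+o(1))\tau_j}$, where $-\lambda_p\le G<0$. Let $0<\epsilon<-G$, take $\rho$ from Lemma A.3, and fix $J$ such that $\|\eta_j\|\le\rho$ for $j>J$. Then*

$$
\sum_{J<j\le t}\alpha_{tj}\|\eta_j\|\le e^{(G+(1+\gamma_p)\epsilon+o(1))\tau_t}.
$$

*Proof.* Put $\kappa=-(G+\epsilon)/\lambda_p\in(0,1)$. Since $P_{j1}^\kappa=e^{(G+\epsilon+o(1))\tau_j}$, we have $\|\eta_j\|\le CP_{j1}^\kappa$. For large $t$, Lemma A.3, Jensen's inequality and Lemma A.2(c) bound the sum by

$$
Ce^{\beta_t\epsilon}\sum_jP_{tj}P_{j1}^\kappa
\le Ce^{\beta_t\epsilon}\Big(\sum_jP_{tj}P_{j1}\Big)^{\kappa}
\le C'e^{\beta_t\epsilon}(2+\Lambda_t)^2e^{-\kappa\Lambda_t}.
$$

Assumption (S) gives the result. ∎

### A.3 Generic weights

In this subsection $u$ and $x$ are fixed. There are countably many such pairs, so the exceptional sets can be combined afterwards. States depend continuously on the weights, and the conditions below can be written with countably many inequalities. The relevant sets are therefore Borel, and Fubini's theorem applies.

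**Lemma A.5.** *Suppose that no power of $R_p$ is $-I$. Fix the weights below the layer of head $p$, and suppose that $y_*\ne0$. For almost all $(Q,K)$, all integers $i,i'$ and all positions $j,j'$,*

$$
\langle R^iq_*,Ky_j\rangle=\langle R^{i'}q_*,Ky_{j'}\rangle\quad\Longrightarrow\quad y_j=y_{j'}.\tag{7}
$$

*Proof.* For almost all $Q$, the vector $q_*$ avoids each of the proper subspaces $\ker(R^i+I)$. In particular, $q_*\ne0$.

Let $y_j\ne y_{j'}$. The difference of the two scores is a linear form in $K$. It vanishes identically only if $R^iq_*y_j^\top=R^{i'}q_*y_{j'}^\top$. As $R$ preserves norms, this forces $y_{j'}=-y_j$ and $R^iq_*=-R^{i'}q_*$, which we have excluded. So (7) fails only on a countable union of hyperplanes. ∎

Let $\mathcal S$ be a Borel vector space of real sequences. We say that a vector-valued sequence lies in $\mathcal S$ if all its coordinates do.

**Lemma A.6.** *Fix the weights below layer $\ell$, and the query and key matrices of layer $\ell$. Suppose that $\delta^{\ell-1}\notin\mathcal S$, or that $r^p\notin\mathcal S$ for some head of layer $\ell$. Then, for almost all remaining weights, none of $\delta^\ell,\dots,\delta^L$ lies in $\mathcal S$.*

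*Proof.* Fix nonzero matrices $O_p$. By (5), the sequence $z-z_*$ is an affine function of $V=(V_p)_p$. The set of $V$ for which it lies in $\mathcal S$ is therefore empty or an affine subspace.

Suppose that this set were the whole space. Taking $V=0$ would give $\delta^{\ell-1}\in\mathcal S$. Then $O_pV_pr^p\in\mathcal S$ for every $p$ and $V_p$, and rank-one choices of $V_p$ would give $r^p\in\mathcal S$. This contradicts the hypothesis, so the set is null.

Now fix $V$ outside it. The sequence $\delta^\ell$ is affine in $W_\ell$ and lies outside $\mathcal S$ at $W_\ell=0$. Hence it lies outside $\mathcal S$ for almost all $W_\ell$. Repeat the argument in the later layers. ∎

### A.4 The threshold and the exponent

**Theorem A.7.** *Assume (S).*

*(i) For all weights, if $\Gamma<0$, then $\mathcal E_t\le e^{(\Gamma+o(1))\tau_t}$.*

*(ii) Suppose that no power of any $R_p$ is $-I$. For almost all weights, the following hold for all $u$ and $x$.*

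- *$\Gamma\ne0$.*
- *If $\Gamma>0$, then for some $c>0$ we have $\mathcal E_t\ge c$ on a set of positive upper density.*
- *If $-\lambda<\Gamma<0$, then for every $\epsilon>0$ we have $\mathcal E_t\ge e^{(\Gamma-\epsilon)\tau_t}$ on a set of positive upper density.*

*In particular, for these weights, collapse occurs if and only if $\Gamma<0$.*

*Proof of (i).* We prove the bound for each $\delta^\ell$ by induction. It holds for the finitely supported sequence $\delta^0$.

Consider a head of the next layer. Let $0<\epsilon<-\Gamma$, and take $J$ as in Lemma A.4 with $G=\Gamma$. By Lemmas A.3 and A.2(a), the positions $j\le J$ contribute at most

$$
CP_{t1}e^{\beta_t(\Delta_p+\epsilon)}\le e^{(\Gamma+\gamma_p\epsilon+o(1))\tau_t}
$$

to $\|r_t\|$. Lemma A.4 bounds the other positions. Since $\epsilon$ is arbitrary, (6) completes the induction.

*Proof of (ii).* The margin $\Delta_p$ is positively homogeneous of degree one in $K_p$. The set where $\gamma_p\Delta_p=\lambda_p$ thus meets each ray of key matrices at most once, and is null. So we may assume that every $\Gamma_p\ne0$. We may also assume (7) in every head with $y_*\ne0$.

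Attach a vector space $\mathcal S_p$ to each head as follows.

- If $\Gamma_p>0$, it consists of the sequences $v$ such that, for every $c>0$, we have $|v_t|\le c$ outside a set of density zero.
- If $\Gamma_p<0$, it consists of the sequences $v$ such that, for some $\epsilon>0$, we have $|v_t|\le e^{(\Gamma_p-\epsilon)\tau_t}$ outside a set of density zero.

This space depends only on $Q_p$, $K_p$ and the weights of lower layers. By Lemma A.6, for almost all weights and every head, $r^p\notin\mathcal S_p$ implies $\delta^L\notin\mathcal S_p$. It remains to find a suitable head with $r^p\notin\mathcal S_p$.

**Choice of head.** If $\Gamma>0$, choose a head with $\Gamma_p>0$ in the lowest possible layer. If $-\lambda<\Gamma<0$, choose a head with $\Gamma_p=\Gamma$ in the lowest possible layer. In both cases $\gamma_p\Delta_p>0$, so $y_*\ne0$ and $\beta_t\to\infty$.

Let $G$ be the maximum of $-\lambda$ and the numbers $\Gamma_{p'}$ of heads in lower layers. Then

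$$
-\lambda_p\le G<\min\{0,\Gamma_p\}.
$$

Part (i), applied to the lower layers, gives $\|\eta_j\|\le e^{(G+o(1))\tau_j}$. In the first layer this holds trivially.

**Choice of phase.** Fix a small $\epsilon\in(0,\min\{\Delta_p,-G\})$. By (4), there are an integer $i_0$ and a position $j_0$ such that the numbers

$$
a_j=\langle R^{i_0-j}q_*,Ky_j\rangle\tag{8}
$$

satisfy $a_{j_0}>m_*+\Delta_p-\epsilon$.

Take $J\ge j_0$ as in Lemma A.4, and let $a^\circ=\max_{j\le J}a_j$. By (7), all maximizing positions have the same input $y^\circ$. Moreover $y^\circ\ne y_*$, because $a^\circ>m_*$. Choose $\xi\in(0,\epsilon)$ so that every other $j\le J$ has $a_j\le a^\circ-3\xi$.

Let $\mathcal T$ be the set of $t\ge J$ such that $|s_{tj}-a_j|\le\xi$ for all $j\le J$. Since $y_t\to y_*$, recurrence shows that $\mathcal T$ has positive lower density.

**The output of the head.** Let $t\in\mathcal T$ be large, and let $X_t$ be the total unnormalized weight of the maximizing positions in (1). By Lemma A.2(a),

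$$
X_t\ge P_{t1}e^{\beta_t(m_*+\Delta_p-2\epsilon)},
$$

and the other positions $j\le J$ have total weight at most $Ce^{-\xi\beta_t}X_t=o(X_t)$. By Lemma A.3, the positions $j>J$ have total weight at most $e^{\beta_t(m_*+\epsilon)}$. The attention $\pi_t$ on the maximizers therefore satisfies

$$
\pi_t\ge\tfrac13\min\big\{1,\ P_{t1}e^{\beta_t(\Delta_p-3\epsilon)}\big\}
=\tfrac13\min\big\{1,\ e^{(\Gamma_p-3\gamma_p\epsilon+o(1))\tau_t}\big\}.
$$

By Lemma A.4,

$$
r_t=\pi_t\big(y^\circ-y_*+o(1)\big)+O\big(e^{(G+(1+\gamma_p)\epsilon+o(1))\tau_t}\big).
$$

Since $G<\min\{0,\Gamma_p\}$, the last term is $o(\pi_t)$ for every sufficiently small $\epsilon$. Thus $\|r_t\|\ge c\,\pi_t$ for all large $t\in\mathcal T$. As $\epsilon$ can be arbitrarily small, $r^p\notin\mathcal S_p$. ∎

When all margins vanish, no fixed position need dominate, so the argument above does not apply. The next lemma rules out cancellation among infinitely many positions. It uses two classical results.

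*Dirichlet's approximation theorem*, applied to the eigenvalue angles of a $D\times D$ orthogonal matrix $R$, gives infinitely many positive integers $N$ with $\|R^N-I\|\le2\pi N^{-1/D}$.

The *two-constants theorem* (Ransford, 1995, Section 4.3) gives the following. Let $f$ be holomorphic on the right half-plane, with $|f|\le M_0$ there and $M_0\ge1$. Suppose that $|f|\le e^{-a}$ on a compact segment of the positive axis, where $a>0$. Then $|f|\le M_0e^{-a\omega}$, where $\omega$ is the harmonic measure of the segment in the half-plane slit along it.

**Lemma A.8.** *Suppose that a head has $b=0$, $\beta_t=\gamma\log t$ with $\gamma>0$, and $\Delta_p=0$. Suppose that it satisfies (7) and that infinitely many $\eta_j$ are nonzero. Then there is no $\epsilon>0$ for which both $\eta_t$ and $r_t$ are $O(t^{-1-\epsilon})$.*

*Proof.* Suppose that there is such an $\epsilon$. Then $s_{tj}\le m_*+O(1/t)$ uniformly in $j$, so the numbers $e^{\beta_t(s_{tj}-m_*)}$ are bounded. Multiplying $r_t$ by their sum gives

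$$
\sum_{j\le t}e^{\beta_t(s_{tj}-m_*)}\eta_j=O(t^{-\epsilon}).\tag{9}
$$

Fix any integer $i_0$, define $a_j$ by (8), and set

$$
F(z)=\sum_{j\ge1}e^{z(a_j-m_*)}\eta_j .
$$

The numbers $a_j-m_*$ are bounded and nonpositive, and $\sum_j\|\eta_j\|<\infty$. So $F$ is entire, and both $F$ and $F'$ are bounded on $\operatorname{Re}z\ge0$.

**$F$ is small on long segments.** Let $D$ be the head dimension and $\mu=1/(4D)$. Take a large $N$ from Dirichlet's theorem, and put

$$
X=\gamma(1+\mu)\log N,\qquad \theta=\frac{1+2\mu}{1+\mu}.
$$

Given $\beta\in[X,\theta X]$, let $i=\lceil e^{\beta/\gamma}/N\rceil$ and $t=i_0+iN$. Then $N^\mu\le i\le2N^{2\mu}$, so

$$
|\beta_t-\beta|=O(N^{-\mu}),\qquad \|R^t-R^{i_0}\|\le i\|R^N-I\|=O(N^{-2\mu}).
$$

Hence $|s_{tj}-a_j|=O(N^{-2\mu})$ uniformly in $j\le t$. Also $\sum_{j>t}\|\eta_j\|=O(t^{-\epsilon})$. Comparing with (9),

$$
\|F(\beta)\|=O\big(N^{-\epsilon}+N^{-\mu}+N^{-2\mu}\log N\big).
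$$

Thus $\|F\|\le e^{-c_1X}$ on $[X,\theta X]$ for a sequence $X\to\infty$. Here $c_1>0$ depends only on $\epsilon$, $\gamma$ and $D$.

**$F$ decays on the whole half-plane.** Let $\omega$ be the harmonic measure of $[1,\theta]$ in the slit half-plane. Applying the two-constants theorem to each coordinate gives

$$
\|F(z)\|\le Ce^{-c_1X\omega(z/X)}.
$$

The function $\omega$ is positive and harmonic, and it vanishes on the imaginary axis. By reflection and Hopf's lemma, it is differentiable at $0$ with a positive normal derivative $c_2$. Letting $X\to\infty$ with $z$ fixed gives

$$
\|F(z)\|\le Ce^{-c_3\operatorname{Re}z}\qquad(\operatorname{Re}z>0),\tag{10}
$$

where $c_3=c_1c_2$ does not depend on $i_0$.

**Contradiction.** Since $y_j\to y_*$, there is $j_0$ with $\eta_{j_0}\ne0$ and $m(y_{j_0})>m_*-c_3$. Choose $i_0$ so that $a_{j_0}>m_*-c_3$.

By absolute convergence, the mean of $F(z)e^{-z(a_{j_0}-m_*)}$ along any vertical line is $\sum_{j:\,a_j=a_{j_0}}\eta_j$. Moving the line to the right and using (10) shows that this sum is zero. By (7), however, all its terms equal $\eta_{j_0}\ne0$. ∎

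**Theorem A.9.** *Let $L\ge2$. Suppose that every head has $b=0$ and $\beta_t=\gamma\log t$ with $\gamma>0$, and that no power of any $R_p$ is $-I$. Suppose that the embeddings are distinct and nonzero, and that the first two normalizations are injective and fix $0$. Then, for almost all weights, every $x$, and every $u$ containing a token other than $x$,*

$$
\limsup_{t\to\infty}\frac{\log\mathcal E_t}{\log t}=\min\{0,\ \gamma\Delta-1\}.
$$

The condition on normalizations holds for the identity, and for RMSNorm with a positive stabilizer and nonzero gains.

*Proof.* Apply Theorem A.7 with $\tau_t=\log t$ and $\lambda_p=1$. Since $\mathcal E_t$ is bounded, this proves the formula when $\Delta>0$. It also gives the upper bound when $\Delta=0$. It remains to prove the lower bound in that case.

In the first layer $y_*\ne0$. We also have $h_*^1\ne0$ for almost all weights. Indeed, $z_*$ is affine in $V$ and nonzero at $V=0$, and $h_*^1$ is affine in $W_1$ and equals $z_*$ at $W_1=0$. By Lemma A.5, we may assume (7) in the first two layers.

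Take a first-layer head and times $t\to\infty$ with $R^t\to I$. The positions with $\eta_j\ne0$ form a finite nonempty set, and their scores converge along these times. By (7), those with the largest limit share one value of $\eta_j$. They dominate the other nonzero terms of $r_t$, because $\beta_t\to\infty$. So $r$ is not finitely supported.

By Lemma A.6, for almost all weights $\delta^1$ is not finitely supported either. By injectivity, infinitely many $\eta_j$ in the second layer are nonzero.

Let $\mathcal S$ be the space of sequences that are $O(t^{-1-\epsilon})$ for some $\epsilon>0$. If a second-layer head has $\Delta_p=0$, then Lemma A.8 and (6) show that $\delta^1\notin\mathcal S$ or $r^p\notin\mathcal S$. Lemma A.6 gives $\delta^L\notin\mathcal S$ for almost all remaining weights. The limit superior is therefore at least $-1$. ∎

### A.5 Long prefixes

Let every head have $b=0$ and $\beta_t=\gamma\log t$ with $\gamma>0$. Fix $g_1,\dots,g_L\in[0,1)$, put $g_0=0$, and define

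$$
A_\ell=\prod_{i=0}^{\ell}\frac1{1-g_i},\qquad
B_\ell(t)=\max_{0\le i\le\ell}\Big(\frac{k^{A_i}}{t}\Big)^{1-g_i}.
$$

In particular, $B_L(t)=\max_{1\le\ell\le L}k^{A_{\ell-1}}t^{g_\ell-1}$.

**Theorem A.10.**

*(i) For every such Transformer and every $\epsilon>0$, there is $C$ with the following property. If a prefix of length $k$ satisfies $\gamma\Delta_p\le g_\ell$ for every head of every layer $\ell$, then*

$$
\mathcal E_t\le Ct^\epsilon\min\{1,B_L(t)\}\qquad\text{for all }t>k.
$$

*(ii) For any choice of rotations, there are a Transformer with one head per layer and ReLU MLPs, and tokens $x,x'$, such that the margin bounds hold for every prefix and the following is true. For every $\epsilon>0$ there are $c,k_0>0$ such that $u=(x')^k$ with $k\ge k_0$ gives*

$$
\mathcal E_t\ge c\,t^{-\epsilon}\min\{1,B_L(t)\}\qquad\text{for all }t>k,
$$

*and $\mathcal E_t\ge1/2$ for $k\le t\le c\,k^{A_L-\epsilon}$.*

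*Proof of (i).* We show by induction that $\|\delta_t^\ell\|\le C_\epsilon t^\epsilon B_\ell(t)$ for all $t\ge1$ and $\epsilon>0$, with constants independent of the prefix. For $\ell=0$, this holds because $B_0(t)=k/t$.

For the inductive step, fix $\epsilon$ and put

$$
H=k^{A_{\ell-1}},\qquad J=Ht^\epsilon,\qquad \kappa=\min_i(1-g_i).
$$

For $J<j\le t$ we have $B_{\ell-1}(j)\le(H/j)^\kappa\le t^{-\epsilon\kappa}$. The induction hypothesis with exponent $\epsilon\kappa/2$ then gives $\|\eta_j\|\le Ct^{-\epsilon\kappa/2}$. Take $\rho,t_0$ from Lemma A.3, and enlarge $t_0$ so that this bound is at most $\rho$ for $t\ge t_0$.

If $t<t_0$ or $J>t/2$, then $t^\epsilon B_\ell(t)\ge J/t\ge\min\{1/t_0,1/2\}$. The claim then follows from boundedness of the states.

Otherwise Lemma A.3 applies. Splitting the positions at $J$,

$$
\|r_t\|\le CJ\,t^{g_\ell+\gamma\epsilon-1}+Ct^{\gamma\epsilon-1}\sum_{j\le t}j^\epsilon B_{\ell-1}(j)
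\le C't^{(1+\gamma)\epsilon}B_\ell(t).
$$

Here we used $Ht^{g_\ell-1}\le B_\ell(t)$ and $\sum_{j\le t}j^{\epsilon+g_i-1}\le C_\epsilon t^{\epsilon+g_i}$. Since $\epsilon$ is arbitrary, (6) closes the induction. Boundedness supplies the minimum with $1$.

*Proof of (ii).* Use identity normalizations. The state has a constant coordinate equal to $1$, flags $v^\ell,f^\ell$ for $0\le\ell\le L$, and outputs $o^\ell$ for $1\le\ell\le L$. The token $x'$ has $v^0=f^0=1$. All other nonconstant embedding coordinates are zero.

In layer $\ell$, the query is a fixed unit vector $q$, and the key at position $j$ is $(g_\ell/\gamma)f_j^{\ell-1}q$. The head writes its average of $v_j^{\ell-1}$ into $o^\ell$. With $\mathrm{clip}(a)=\mathrm{ReLU}(a)-\mathrm{ReLU}(a-1)$, the MLP writes

$$
v^\ell=\mathrm{clip}(4o^\ell),\qquad f^\ell=\mathrm{clip}(4o^\ell-1).
$$

Thus $f^\ell>0$ implies $v^\ell=1$, and $o^\ell\ge1/2$ implies $f^\ell=1$. On the singleton $x$, all flags and outputs vanish. Hence $m_*=0$, $\gamma\Delta_p\le g_\ell$, and $\mathcal E_t\ge\max_\ell o_t^\ell$.

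Fix $\epsilon\in(0,1)$. By recurrence, choose $M$ so that, in every layer, each block of $M$ consecutive lags contains an $i$ with $\langle R^iq,q\rangle\ge1-\epsilon$. Let $k\ge M$ and $H_0=k$. Suppose that $f_j^{\ell-1}=1$ for all $j\le H_{\ell-1}$, where $H_{\ell-1}\ge M$.

If $t\le H_{\ell-1}$, then $o_t^\ell=1$. If $t>H_{\ell-1}$, then at least $H_{\ell-1}/(2M)$ positions have value $1$ and $e^{\beta_ts_{tj}}\ge t^{g_\ell-\epsilon}$. Every position with value below $1$ has a zero key, so it has $e^{\beta_ts_{tj}}=1$. All values are nonnegative. In both cases, therefore,

$$
o_t^\ell\ge\frac12\min\Big\{1,\ \frac{H_{\ell-1}}{2M}\,t^{g_\ell-1-\epsilon}\Big\}.\tag{11}
$$

Consequently $o_t^\ell\ge1/2$ and $f_t^\ell=1$ for all $t$ up to

$$
H_\ell=\max\Big\{H_{\ell-1},\ \big(H_{\ell-1}/(2M)\big)^{1/(1-g_\ell+\epsilon)}\Big\}.
$$

Iterating gives $H_\ell\ge c_\epsilon k^{A_\ell-C\epsilon}$, where $C$ depends only on $g_1,\dots,g_L$. Substituting this into (11) and using $k<t$ gives

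$$
o_t^\ell\ge c'_\epsilon\,t^{-(C+1)\epsilon}\min\{1,\ k^{A_{\ell-1}}t^{g_\ell-1}\}.
$$

Taking the maximum over $\ell$ and rescaling $\epsilon$ proves the first claim. The second follows from $o_t^L\ge1/2$ for $t\le H_L$. ∎
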